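\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof of the G-Formula for Add-On Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\centerline{\textbf{Abstract}}
Clinicians who prescribe opioids need to know whether adding another analgesic lowers later opioid use. \citet{stoltenberg2025} expressed this question through add-on regimes, which fix a binary treatment when opioids are given and otherwise leave it at its natural value. They identified the mean outcome by a g-formula, assuming consistency, positivity, and sequential exchangeability for certain ancestors of the outcome in a causal graph. We give a short, self-contained proof of this theorem for uncensored data, under the same assumptions and for any number of time points. The standard argument for regimes that depend on natural treatment values constructs an auxiliary counterfactual outcome for each time point and history. We show that add-on regimes need no such construction, because applying their rule twice is the same as applying it once. This property gives one identity for the conditional mean of the target outcome, and the g-formula follows by iterated expectations.
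\end{quote}

\section{Introduction}

Opioids relieve acute pain, but prolonged use can be harmful. It is therefore useful to know whether giving nonsteroidal anti-inflammatory drugs (NSAIDs) together with opioids reduces the opioid dose that patients need later.

\citet{stoltenberg2025} formalized this question with \emph{add-on regimes}. When a patient receives opioids, such a regime dictates whether NSAIDs are given. At other times, the physician decides. Their main result, Theorem 5, identifies the expected opioid dose under the regime by a g-formula. Its exchangeability condition is stated for one static regime at a time. It omits future covariates, and it omits future doses and treatments that are not ancestors of the outcome.

Add-on regimes belong to the class of regimes that depend on natural treatment values \citep{robins2004,richardson2013,young2014,diaz2023}. Arguments for this class pass through outcomes other than the one of interest. The graphical criterion of \citet[Lemma 33 and Corollary 34]{richardson2013} uses a perturbed regime for each time point. The proof of \citet[Theorem 1]{diaz2023} recursively constructs an auxiliary counterfactual outcome for each time point and history, establishes exchangeability for these outcomes, and links consecutive ones. This remains the method used in recent work \citep{diaz2026a,diaz2026b}. It assumes independence for all future errors of a structural equation model jointly, which the add-on theorem does not.

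In this work, we prove the add-on theorem under its original consistency, exchangeability, and positivity assumptions, without perturbed regimes or auxiliary outcomes. We use the fact that the add-on rule is \emph{idempotent}: it does not alter a treatment value that it has itself assigned. A patient who is about to deviate from the regime can therefore be exchanged for one who adheres, while the outcome under study stays the same. The classical argument for the g-formula \citep{robins1986} then applies directly.

Besides this classical argument, we borrow two elementary observations from \citet{stoltenberg2025}: the outcome under a regime is a sum of terms involving static counterfactuals, and it is observed in patients who adhere. Our contribution is to combine them with idempotence in Lemma~\ref{lem:swap}. No earlier identification result is invoked. The original proof appears in a separate supplement that we have not seen, so our comparison of methods is with the general arguments described above.

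Section~\ref{sec:data} introduces the data, and Section~\ref{sec:regimes} the regimes. Section~\ref{sec:id} states the assumptions and results, and Section~\ref{sec:disc} discusses the scope of the argument. Appendix~\ref{app} contains the proofs.

\section{Observed Data}
\label{sec:data}

We adopt the setting of \citet{stoltenberg2025}. Patients are followed without censoring at times $0,\ldots,K$, and the treatment period is $\{0,\ldots,\kappa\}$. At time $t$ we observe, in this order,
\[
O_t=(L_t,Y_t,A_t),
\]
where $L_t$ contains covariates, $Y_t\ge 0$ is the opioid dose, and $A_t\in\{0,1\}$ is the NSAID indicator. An overbar denotes a history, as in $\bar O_t=(O_0,\ldots,O_t)$, and a history with index $-1$ is empty. For $k\ge1$, let $k'=\min\{k-1,\kappa\}$ be the last treatment time before $k$.

We write $f(\bar o_t)$ for the density of $\bar O_t$ and $f(o_t\mid\bar o_{t-1})=f(\bar o_t)/f(\bar o_{t-1})$, with $f(\bar o_{-1})=1$. Densities refer to a product of $\sigma$-finite measures, with counting measure for treatments. Covariates and doses may thus be discrete, continuous, or mixed. Doses are nonnegative, so their expectations exist in $[0,\infty]$.

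\section{Defining Add-On Regimes}
\label{sec:regimes}

A superscript $\bar a$ denotes a counterfactual under the static regime that sets treatment to $\bar a$ during the treatment period. Thus $O_0^{\bar a}=O_0$, and $O_k^{\bar a}$ depends on $\bar a$ only through $\bar a_{k'}$. We omit later entries of $\bar a$ when convenient. The natural treatment value $A_t^{\bar a}$ is the choice the physician would make at time $t$ after the earlier treatments had been set by $\bar a$.

\begin{definition}[Add-on regime]
For $j\in\{0,1\}$, let
\[
g_j(y,a)=\begin{cases} j & \text{if } y>0,\\ a & \text{if } y=0.\end{cases}
\]
The add-on-$j$ regime $g=g_j$ assigns the treatments
\begin{equation}\label{eq:assign}
A_t^{g+}=g(Y_t^g,A_t^g),\qquad t\le\kappa,
\end{equation}
where $(Y_0^g,A_0^g)=(Y_0,A_0)$ and
\begin{equation}\label{eq:cf}
(Y_k^g,A_k^g)=\sum_{\bar a_{k'}}1\{\bar A_{k'}^{g+}=\bar a_{k'}\}\,(Y_k^{\bar a},A_k^{\bar a}),\qquad k\ge1.
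\end{equation}
\end{definition}

The rule is idempotent:
\begin{equation}\label{eq:idem}
g_j(y,g_j(y,a))=g_j(y,a).
\end{equation}
For fixed $j$, we use a star to indicate that the rule has been applied to a record $o_t=(l_t,y_t,a_t)$:
\[
a_t^*=g_j(y_t,a_t),\qquad o_t^*=(l_t,y_t,a_t^*),\qquad \bar o_t^*=(o_0^*,\ldots,o_t^*).
\]
By \eqref{eq:idem}, a starred history is always the history of a patient who adheres to the regime.

\section{Identifying Mean Outcomes Under Add-On Regimes}
\label{sec:id}

We first restate the assumptions of \citet{stoltenberg2025}. We then give their two identification results and the identity from which we derive them.

\subsection{Identification Assumptions}

The first assumption connects static counterfactuals to the data.

\begin{assumption}[Consistency]
For all $k\ge1$ and all $\bar a$,
\begin{equation}\label{eq:con}
\bar A_{k'}=\bar a_{k'}\ \Rightarrow\ O_k=O_k^{\bar a}.
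\end{equation}
\end{assumption}

The second refers to a causal directed acyclic graph $\mathcal G$, which may contain unmeasured variables. We interpret $\mathcal G$ as in \citet{richardson2013}: each variable is a function of its parents and an error term, and counterfactuals are obtained by substitution. We need no independence of the errors.

The dynamic single world intervention template $\mathcal G(g_j)$ splits each $A_t$, $t\le\kappa$, into two nodes. The node $A_t^{g_j}$ keeps the incoming arrows, the node $A_t^{g_j+}$ keeps the outgoing arrows, and the arrows $Y_t^{g_j}\to A_t^{g_j+}\leftarrow A_t^{g_j}$ are added. By construction, a counterfactual $V^{\bar a}$ can depend on $a_t$ only if $V^{g_j}$ is a descendant of $A_t^{g_j+}$.

Among the variables
\[
Y_k,\quad Y_{t+1},\ldots,Y_{k'},\quad A_{t+1},\ldots,A_{k'},
\]
retain those $V$ for which $V^{g_j}$ is an ancestor of $Y_k^{g_j}$ in $\mathcal G(g_j)$, counting a node as its own ancestor. Let $W_{j,t,k}^{\bar a}$ be the vector of their counterfactuals under $\bar a$.

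\begin{assumption}[Exchangeability]
For all $j\in\{0,1\}$, $k\ge1$, $t\le k'$, and $\bar a\in\{0,1\}^{k'+1}$,
\begin{equation}\label{eq:ex}
W_{j,t,k}^{\bar a}\ \indep\ A_t^{\bar a}\ \mid\ \bar L_t^{\bar a},\bar Y_t^{\bar a},\bar A_{t-1}^{\bar a}.
\end{equation}
\end{assumption}

Each instance of \eqref{eq:ex} concerns a single $\bar a$. It asserts no joint independence across static regimes.

\begin{assumption}[Positivity]
For all $j\in\{0,1\}$, $t\le\kappa$, and $\bar o_t$,
\begin{equation}\label{eq:pos}
f(\bar o_t)>0\ \Rightarrow\ f_{A_t\mid\bar L_t,\bar Y_t,\bar A_{t-1}}\big(g_j(y_t,a_t)\mid\bar l_t,\bar y_t,\bar a_{t-1}\big)>0.
\end{equation}
\end{assumption}

Equivalently, a history of positive density keeps a positive density when its last record is starred.

\subsection{Identification Results}

The following is Theorem 5 of \citet{stoltenberg2025}, written with stars.

\begin{theorem}[G-formula]\label{thm:g}
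Under consistency \eqref{eq:con}, exchangeability \eqref{eq:ex}, and positivity \eqref{eq:pos},
\begin{equation}\label{eq:g}
E\big[Y_k^{g_j}\big]=\int\!\cdots\!\int E\big[Y_k\mid\bar O_{k'}=\bar o_{k'}^*\big]\prod_{t=0}^{k'}f(o_t\mid\bar o_{t-1}^*)\dd o_{k'}\cdots\dd o_0
\end{equation}
for all $j\in\{0,1\}$ and $1\le k\le K$.
\end{theorem}

Their inverse probability weighted (IPW) formula is a rearrangement of \eqref{eq:g}. Write $\pi_t(a)=P(A_t=a\mid\bar L_t,\bar Y_t,\bar A_{t-1})$.

\begin{corollary}[IPW]\label{cor:ipw}
Under the assumptions of Theorem~\ref{thm:g}, $E[Y_k^{g_j}]=E[Y_k\,\omega_{k'}]$, where
\begin{equation}\label{eq:w}
\omega_{k'}=\sum_{\bar a_{k'}}\prod_{t=0}^{k'}\frac{1\{A_t=g_j(Y_t,a_t)\}\,\pi_t(a_t)}{\pi_t(A_t)}
=\prod_{t\le k':\,Y_t>0}\frac{1\{A_t=j\}}{\pi_t(j)}.
\end{equation}
\end{corollary}

The last expression treats deviation from the regime as censoring. Weights of this form are known for natural grace period strategies \citep{wanis2024}.

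Both results rest on the following identity.

\begin{lemma}[Replacing the latest treatment]\label{lem:swap}
Assume \eqref{eq:con}, \eqref{eq:ex}, and \eqref{eq:pos}, and let $t\le k'$. For almost every $\bar o_t$ with $f(\bar o_{t-1}^*,o_t)>0$,
\begin{equation}\label{eq:swap}
E\big[Y_k^{g_j}\mid\bar O_t=(\bar o_{t-1}^*,o_t)\big]=E\big[Y_k^{g_j}\mid\bar O_t=\bar o_t^*\big].
\end{equation}
\end{lemma}

To interpret \eqref{eq:swap}, consider two patients with the same record who have so far adhered to the add-on-$1$ regime. Both receive opioids today, but the doctor prescribes NSAIDs only to the first. Under the regime, both would receive NSAIDs, and the lemma says that their expected outcomes under the regime agree. The first patient can therefore stand in for the second. Since this patient still adheres, the same replacement can be made tomorrow. After time $k'$ only adherent patients remain, and their outcome under the regime is the one we observe.

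\section{Discussion}
\label{sec:disc}

The proof is short because the same outcome $Y_k^{g_j}$ appears on both sides of \eqref{eq:swap}. There is no family of intermediate outcomes to define and connect, and no counterfactual joint distribution has to be identified along the way. The graph is used once, to discard assignments that cannot affect the outcome.

The proof also shows which part of exchangeability matters. Identity \eqref{eq:swap} is trivial when $y_t=0$. Hence \eqref{eq:ex} is needed only for patients who have adhered before time $t$ and receive opioids at time $t$. This parallels, for add-on regimes over time, the context-specific exchangeability condition that \citet{stoltenberg2026} introduced for general rules at a single treatment time.

The shortcut is not available for every rule. Let $\kappa=0$, let $A_0$ be assigned by a fair coin, and let $Y_1^{a_0}=a_0$. Under the rule $g(y,a)=1-a$, which is not idempotent, the three assumptions hold. However, $E[Y_1^g\mid A_0=0]=1$ and $E[Y_1^g\mid A_0=1]=0$, so \eqref{eq:swap} fails. Our argument therefore does not replace the general theory of modified treatment policies. We have also not treated the separate extension to censoring and competing events in \citet[Section 5]{stoltenberg2025}.

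\appendix
\section{Proofs}
\label{app}

Fix $j$ and $k$, and write $g=g_j$. Statements about conditional distributions hold outside a null set of values $(\bar l_t,\bar y_t)$. There are finitely many treatment sequences, and starring changes only treatments, so these exceptions affect none of the integrals below.

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
\emph{Step 1: Both conditioning events in \eqref{eq:swap} imply $\bar A_t^{g+}=\bar a_t^*$.}
Let $s\le t$ and suppose, inductively, that $\bar A_{s-1}^{g+}=\bar a_{s-1}^*$. On either event this is also the observed history $\bar A_{s-1}$, so consistency gives $A_s^{g+}=g(Y_s,A_s)$. This value is $g(y_s,a_s)$ or $g(y_s,a_s^*)$, and both equal $a_s^*$ by \eqref{eq:idem}.

\emph{Step 2: On both events, $Y_k^g$ is the same sum of terms, each a function of a single $W_{j,t,k}^{\bar b}$.}
By Step 1, \eqref{eq:assign}, and \eqref{eq:cf}, on both events
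\begin{equation}\label{eq:sum}
Y_k^g=\sum_{\bar b_{k'}:\ \bar b_t=\bar a_t^*}\ Y_k^{\bar b}\prod_{s=t+1}^{k'}1\big\{b_s=g(Y_s^{\bar b},A_s^{\bar b})\big\}.
\end{equation}
Call a time $s\in\{t+1,\ldots,k'\}$ \emph{relevant} if $A_s^{g+}$ is an ancestor of $Y_k^g$. Its parents $Y_s^g$ and $A_s^g$ are then ancestors too, so $Y_s^{\bar b}$ and $A_s^{\bar b}$ belong to $W_{j,t,k}^{\bar b}$, as does $Y_k^{\bar b}$.

The other factors sum out. Let $r$ be the latest irrelevant time whose factor is still present. No counterfactual in the summand depends on $b_r$: those at times $s\le r$ precede that assignment, and the rest correspond to ancestors of $Y_k^g$, which cannot descend from $A_r^{g+}$. Summing over $b_r\in\{0,1\}$ therefore replaces the $r$th indicator by $1$, and we may put $b_r=0$ in the superscripts. Repeating this leaves only the relevant factors.

\emph{Step 3: Each term has the same conditional mean given either event.}
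Fix $\bar b$ with $\bar b_t=\bar a_t^*$. By consistency, applied at successive times, the events $\{\bar A_{t-1}=\bar b_{t-1}\}$ and $\{\bar A_{t-1}^{\bar b}=\bar b_{t-1}\}$ coincide, and $\bar O_t=\bar O_t^{\bar b}$ on them. We may thus replace $\bar O_t$ by $\bar O_t^{\bar b}$ in both conditioning events. The two histories differ at most in the treatment at time $t$, and both have positive density by \eqref{eq:pos}. By \eqref{eq:ex}, $W_{j,t,k}^{\bar b}$ has the same distribution given either history. Adding the conditional means of the terms from Step 2 gives \eqref{eq:swap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:g}]
Put $\mu(\bar o_t)=E[Y_k^g\mid\bar O_t=\bar o_t]$, so that $\mu(\bar o_{-1})=E[Y_k^g]$. If $t\le k'$ and $f(\bar o_{t-1}^*)>0$, iterated expectations and Lemma~\ref{lem:swap} give
\[
\mu(\bar o_{t-1}^*)=\int\mu(\bar o_{t-1}^*,o_t)\,f(o_t\mid\bar o_{t-1}^*)\dd o_t=\int\mu(\bar o_t^*)\,f(o_t\mid\bar o_{t-1}^*)\dd o_t.
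\]
By positivity, $f(\bar o_t^*)>0$ wherever $f(o_t\mid\bar o_{t-1}^*)>0$. We can therefore apply this equation for $t=0,\ldots,k'$ in turn, which yields
\[
E[Y_k^g]=\int\!\cdots\!\int\mu(\bar o_{k'}^*)\prod_{t=0}^{k'}f(o_t\mid\bar o_{t-1}^*)\dd o_{k'}\cdots\dd o_0.
\]
On $\{\bar O_{k'}=\bar o_{k'}^*\}$, Step 1 gives $\bar A_{k'}^{g+}=\bar A_{k'}$, so $Y_k^g=Y_k$ by \eqref{eq:cf} and consistency. Hence $\mu(\bar o_{k'}^*)=E[Y_k\mid\bar O_{k'}=\bar o_{k'}^*]$, which proves \eqref{eq:g}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ipw}]
Consider the contribution to $E[Y_k\,\omega_{k'}]$ of one sequence $\bar a_{k'}$ in \eqref{eq:w}. Its indicators restrict the observed history to $\bar o_{k'}^*$, where $o_t=(l_t,y_t,a_t)$. This history has density $\prod_t f(o_t^*\mid\bar o_{t-1}^*)$, and multiplication by $\pi_t(a_t)/\pi_t(a_t^*)$ turns the $t$th factor into $f(o_t\mid\bar o_{t-1}^*)$. Summing over $\bar a_{k'}$ gives the integral in \eqref{eq:g}, restricted to $f(\bar o_{k'}^*)>0$. As in the preceding proof, positivity shows that the restriction removes nothing.

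For the second expression in \eqref{eq:w}, interchange the sum and the product. The sum over $a_t$ equals $1$ if $Y_t=0$, and $1\{A_t=j\}/\pi_t(j)$ if $Y_t>0$.
\end{proof}

\begin{remark}
The results also hold if missing arrows are interpreted only in distribution, meaning that changing $b_r$ does not change the joint law of the counterfactuals $V^{\bar b}$ for which $V^g$ does not descend from $A_r^{g+}$. In that case, first take conditional means in \eqref{eq:sum}, replacing $\bar O_t$ by $\bar O_t^{\bar b}$ as in Step 3. When $b_r$ is summed out in Step 2, all variables in the summand and in the conditioning event are such nondescendants. Both conditional means can then be computed with $b_r=0$ in the superscripts, and the two indicators again add to $1$.
\end{remark}

\begin{thebibliography}{99}

\bibitem[D\'iaz(2026)]{diaz2026a}
D\'iaz, I. (2026). Longitudinal causal inference under informative missingness using the self-censoring model. arXiv:2610.09234.

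\bibitem[D\'iaz et~al.(2023)]{diaz2023}
D\'iaz, I., Williams, N., Hoffman, K.~L., and Schenck, E.~J. (2023). Nonparametric causal effects based on longitudinal modified treatment policies. \emph{Journal of the American Statistical Association} 118, 846--857.

\bibitem[D\'iaz et~al.(2026)]{diaz2026b}
D\'iaz, I., Williams, N.~T., Morzywo{\l}ek, P., and Rudolph, K.~E. (2026). Modified treatment policies that depend on the sequence of natural treatment values. arXiv:2605.24167.

\bibitem[Richardson and Robins(2013)]{richardson2013}
Richardson, T.~S. and Robins, J.~M. (2013). Single world intervention graphs (SWIGs): a unification of the counterfactual and graphical approaches to causality. Working Paper 128, Center for Statistics and the Social Sciences, University of Washington.

\bibitem[Robins(1986)]{robins1986}
Robins, J.~M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period---application to control of the healthy worker survivor effect. \emph{Mathematical Modelling} 7, 1393--1512.

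\bibitem[Robins et~al.(2004)]{robins2004}
Robins, J.~M., Hern\'an, M.~A., and Siebert, U. (2004). Effects of multiple interventions. In \emph{Comparative Quantification of Health Risks}, 2191--2230. World Health Organization, Geneva.

\bibitem[Stoltenberg et~al.(2025)]{stoltenberg2025}
Stoltenberg, C., Janvin, M., Stensrud, M.~J., Rosseland, L.~A., and Gran, J.~M. (2025). Add-on regimes and their relevance for quantifying the effects of opioid-sparing treatments. arXiv:2508.13848.

\bibitem[Stoltenberg et~al.(2026)]{stoltenberg2026}
Stoltenberg, C., Richardson, T.~S., Robins, J.~M., and Stensrud, M.~J. (2026). Causal identification that leverages context. arXiv:2612.44901.

\bibitem[Wanis et~al.(2024)]{wanis2024}
Wanis, K.~N., et al. (2024). Grace periods in comparative effectiveness studies of sustained treatments. \emph{Journal of the Royal Statistical Society, Series A}. arXiv:2212.11398.

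\bibitem[Young et~al.(2014)]{young2014}
Young, J.~G., Hern\'an, M.~A., and Robins, J.~M. (2014). Identification, estimation and approximation of risk under interventions that depend on the natural value of treatment using observational data. \emph{Epidemiologic Methods} 3, 1--19.

\end{thebibliography}

\end{document}
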